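# Multilevel Monte-Carlo methods up to maturity: payoff regularity and complexity in Initial Margin computations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Initial Margin cost of an option is a nested expectation: the time integral of the absolute value of its delta. Bourgey, De Marco, Gobet and Zhou proved that the antithetic Multilevel Monte-Carlo estimator computes it at cost $\mathcal O(\epsilon^{-2})$ for a Black-Scholes butterfly, provided the integral is stopped a fixed time $\Delta$ before maturity. Their small ball condition fails when $\Delta=0$. We show that, up to maturity, the complexity is governed by the fractional smoothness $\theta\in(0,1]$ of the payoff. In time-homogeneous elliptic local volatility models it is $\mathcal O(\epsilon^{-2}|\log\epsilon|^{2(1-\theta)})$, uniformly in $\Delta$ and with no assumption on the law of the delta. In particular, it is $\mathcal O(\epsilon^{-2})$ for every Lipschitz payoff, although the usual geometric variance estimate can fail. The exponent of the logarithm is optimal. We also find the optimal exponent when the dates are weighted or sampled non-uniformly.

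## 1 Introduction

To first order in the liquidation period $\Delta$, the cost of funding the Initial Margin (IM) of a hedged option is a constant multiple of

$$I=\mathbb E\int_0^T w(T-t)\,e^{-rt}|Z_t|\,\mathrm dt,\qquad w(\tau)=\sqrt{\tau\wedge\Delta},\tag{1.1}$$

where $Z_t$ is the product of the delta, the asset price and the volatility [ADG+19]. Since $Z_t$ is a conditional expectation, drawing the date at random turns (1.1) into a nested expectation $\mathbb E|E_f(X)|$, with $E_f(X)=\mathbb E[f(X,Y)|X]$.

Bourgey, De Marco, Gobet and Zhou [BDGZ20] evaluate it with the antithetic Multilevel Monte-Carlo (MLMC) estimator. They reach a mean-squared error $\epsilon^2$ at cost $\mathcal O(\epsilon^{-2})$ under the small ball condition

$$\mathbb P(|E_f(X)|\le z)\le K_\nu z^\nu\quad\text{for some }\nu>0.\tag{1.2}$$

In their application the last $\Delta$ units of time are deleted. After normalization, the weight becomes

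$$w=\frac{\mathbf 1_{[\Delta,T]}}{T-\Delta}.\tag{1.3}$$

They verify (1.2) for a butterfly option in the Black-Scholes (BS) model, with any $\nu<\Delta/(2(T-\Delta))$ when $\Delta\le T/2$. This exponent is about $0.01$ for a one-year option and a one-week period, and it vanishes in the limit $\Delta\to0$ from which (1.1) was derived. The degeneracy is real. Outside the strikes the delta is $\mathcal O(e^{-c/(T-t)})$, so for $\Delta=0$ the probability in (1.2) is at least $c/\log(1/z)$.

We ask what the estimator costs when the integral runs up to maturity, and how the answer depends on the payoff. Our main result (Theorem 2.6) gives, for the weight (1.3) and a payoff of fractional smoothness $\theta$, the complexity

$$\mathcal O\big(\epsilon^{-2}|\log\epsilon|^{2(1-\theta)}\big)\qquad\text{uniformly in }\Delta\in[0,T/2].$$

For the original weight in (1.1), the exponent of the logarithm is $(1-2\theta)_+$. The threshold cases, which contain Lipschitz payoffs and digital options respectively, carry no loss at all. Theorem 3.2 shows that neither exponent can be lowered, whatever the number of levels and the sample sizes.

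Let us describe the mechanism for a Lipschitz payoff. The variance $V_l$ at level $l$ comes from scenarios where the delta is smaller than $e^{-cl}$. These lie essentially within $1/l$ of maturity, which gains a factor $1/l$ on the trivial bound $V_l\le C2^{-l}$. In the same scenarios, the payoff has locally no frequency below $l$, so it is nearly constant. The control variate in [BDGZ20, (3.4)] then removes most of the inner noise, which gains a second factor $1/l$. The bound $2^lV_l\le Cl^{-2}$ just fails to make $\sum_l(2^lV_l)^{1/2}$ finite. The series converges nonetheless, because each interval of prices can saturate the bound for only one order of magnitude of $l$.

Earlier analyses of antithetic nested estimators [BHR15, Gil15, GG19, BDGZ20, HS23] use a smooth outer function or a condition like (1.2) to prove that $2^lV_l$ decays geometrically. Theorem 3.2 shows that such decay is false here, even for Lipschitz payoffs. Without these conditions, the standard bound is $\mathcal O(\epsilon^{-2}|\log\epsilon|^2)$, see [HS23, Section 2]. The idea of comparing the conditional mean with the conditional noise appears in [GH19], where their ratio is assumed to have a bounded density. Logarithmic losses also arise in worst-case results over all laws, see [Ngu27] and its references. There they are tied to the outer function, whereas here they are tied to the payoff.

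Fractional smoothness is known to govern discrete-time hedging errors [GT01, GG04, GG11], and our non-uniform sampling of dates is analogous to the time nets of those works. Lemma 2.11 is a local logarithmic stability estimate, in the tradition of [Joh60] and of quantitative unique continuation [LO74, EFV06]. Its proof uses the classical expansion of a solution in the time derivatives of its lateral data, as in [MRR16].

Section 2 contains the upper bounds. Section 3 applies them to IM computations and proves their optimality. Standard analytic facts are collected in the Appendix.

**Notations.** For an interval $J$, we write $|J|$ for its length, $d_J$ for its distance to $0$, and $aJ$ for the concentric interval of length $a|J|$. The norm of $L^2(J,\mathrm dx)$ is $\|\cdot\|_J$. Positive constants $c,C$ may change from line to line. They depend only on the model, the payoff and the constants in the assumptions below.

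## 2 Theoretical methodology

The log-price $\xi_t=\log(S_t/S_0)$ solves

$$\mathrm d\xi_t=b(\xi_t)\,\mathrm dt+\sigma(\xi_t)\,\mathrm dW_t,\qquad b=r-\sigma^2/2 .$$

Let $\xi^x$ be the solution started at $x$, with semigroup $P_\tau$ and generator $\mathcal L$. For a payoff $\Phi(S_T)$, set $\varphi(x)=\Phi(S_0e^x)$ and $u(\tau,x)=P_\tau\varphi(x)$. Then $e^{-rt}Z_t=e^{-rT}\sigma(\xi_t)\,\partial_xu(T-t,\xi_t)$.

**Assumption 2.1** (Model and likelihood weight)**.** *We have $\sigma\in C_b^2(\mathbb R)$ and $\inf\sigma>0$. For $0<\tau\le T$, the random variables $H_\tau^x$ satisfy $\mathbb E[H^x_\tau]=0$ and $\mathbb E[\varphi(\xi^x_\tau)H^x_\tau]=\partial_xu(\tau,x)$. Moreover, for all $q\in[0,3]$ and measurable $\psi\ge0$,*

$$\mathbb E\big[\psi(\xi^x_\tau-x)|H_\tau^x|^q\big]\le C_0\tau^{-q/2}\int\psi(h)G_\tau(h)\,\mathrm dh,\qquad G_\tau(h)=\tau^{-1/2}e^{-h^2/(C_0\tau)}.\tag{2.1}$$

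In the BS model one takes $H^x_\tau=W_\tau/(\sigma\tau)$. Suitable weights exist for every such $\sigma$, see Appendix A.1.

**Assumption 2.2** (Fractional smoothness)**.** *There exist $\theta\in(0,1]$ and $K\geq1$ such that $|\varphi(x)|\le Ke^{K|x|}$ and*

$$\int_{-R}^R|\varphi(x+h)-\varphi(x)|^2\,\mathrm dx\le Ke^{KR}|h|^{2\theta},\qquad R\ge1,\ |h|\le1 .$$

A Lipschitz $\Phi$ has $\theta=1$, and a $\theta$-Hölder $\Phi$ has index $\theta$. A finite combination of calls, puts and digital options has $\theta=1/2$.

We allow a general weight $w\ge0$ in (1.1), and draw the time to maturity $U$ from a density $p$ on $(0,T]$, independently of $\xi$.

**Assumption 2.3** (Sampling of dates)**.** *There exist $\gamma\in[0,2]$ and $\Lambda>0$ such that $w(\tau)^2\le\Lambda\tau^\gamma p(\tau)$ on $(0,T]$.*

Let $X=(U,\xi_{T-U})$, and let $Y$ be the independent noise that generates $(\xi^x_\tau,H^x_\tau)$. Define

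$$F(\tau,x)=\big(\varphi(\xi_\tau^x)-\varphi(x)\big)H^x_\tau,\qquad f((\tau,x),Y)=e^{-rT}\frac{w(\tau)}{p(\tau)}\sigma(x)F(\tau,x).$$

Then $I=\mathbb E|E_f(X)|$. In the BS model with $p=w$ given by (1.3), this is the function $f$ of [BDGZ20, (3.6)]. All our rates depend on the single index

$$\alpha:=\theta+\gamma/2 .$$

### 2.1 Complexity of the antithetic estimator

Let $n_l=n_02^l$ and $\hat E_n=\frac1n\sum_{j\le n}f(X,Y_j)$, where the $Y_j$ are independent copies of $Y$. Set $D_0=|\hat E_{n_0}|$. For $l\ge1$, let $\hat E',\hat E''$ be the means of the two halves of a sample of size $n_l$, and set

$$D_l=\Big|\frac{\hat E'+\hat E''}2\Big|-\frac{|\hat E'|+|\hat E''|}2=-\big(|\hat E'|\wedge|\hat E''|\big)\mathbf 1_{\hat E'\hat E''<0}.\tag{2.2}$$

The estimator $\hat I^{\rm ML}$ is the sum, over $0\le l\le L$, of independent averages of $M_l$ independent copies of $D_l$. We write $V_l=\mathbf{Var}(D_l)$. The cost is the number $\sum_lM_ln_l$ of samples of $f$.

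**Proposition 2.4** (Bias estimate)**.** *Under Assumptions 2.1–2.3, $0\le\mathbb E|\hat E_n|-I\le Cn^{-1/2}$ for all $n\geq 1$.*

**Proposition 2.5** (Variance estimate)**.** *Suppose that Assumptions 2.1–2.3 hold and $n_0=1$. There is a positive sequence $(a_l)$, depending on $(w,p)$ only through $(\gamma,\Lambda)$, such that*

$$\mathbb E[D_l^2]\le a_l^2\,2^{-l},\qquad a_l\le C(1+l)^{-\alpha}.$$

*If $\alpha=1$, then in addition $\sum_la_l<\infty$.*

**Theorem 2.6.** *Suppose that Assumptions 2.1–2.3 hold and $0<\epsilon<1/2$. One can choose $L$ and $(M_l)$ so that $\mathbb E[(\hat I^{\rm ML}-I)^2]\le\epsilon^2$, at a cost of at most*

$$C\epsilon^{-2}|\log\epsilon|^{2(1-\alpha)}\quad\text{if }\alpha<1,\qquad\qquad C\epsilon^{-2}\quad\text{if }\alpha\ge1 .$$

*The parameters and the constant depend on $(w,p)$ only through $(\gamma,\Lambda)$.*

**Remark 2.7.** For $\alpha\neq1$ the allocation is explicit: $M_l$ is proportional to $2^{-l}(1+l)^{-\alpha}$, up to rounding. For $\alpha=1$ it depends on the payoff through $(a_l)$. For $\alpha\geq 1$, the randomization of [RG15] also gives an unbiased estimator. Draw $l$ with probability $\pi_l\propto a_l2^{-l}$ and return $D_l/\pi_l$. Its second moment and expected cost are both at most $C\sum_l a_l$.

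*Proof of Theorem 2.6.* Take $n_0=1$ and $L=\lceil2\log_2(C/\epsilon)\rceil$, so that the squared bias is at most $\epsilon^2/2$. Put $\Sigma_L=\sum_{l\le L}a_l$ and $M_l=\lceil2\epsilon^{-2}\Sigma_La_l2^{-l}\rceil$. The variance is at most $\sum_la_l^22^{-l}/M_l\le\epsilon^2/2$, and the cost is at most $2\epsilon^{-2}\Sigma_L^2+2^{L+1}$. By Proposition 2.5, $\Sigma_L\le CL^{1-\alpha}$ if $\alpha<1$, and $\Sigma_L\le C$ otherwise. □

The rest of this section proves the two propositions. We may assume that $\varphi$ is not a.e. constant, since otherwise $f=0$ almost surely.

### 2.2 Proof of the bias estimate in Proposition 2.4

For $k\ge0$ set $\tau_k=2^{-k}T$ and $\mathcal T_k=[\tau_k/2,\tau_k]$, and define

$$\rho(x)=e^{-x^2/(C_0T)},\qquad\Omega_k(x)=\int|\varphi(x+h)-\varphi(x)|^2e^{K|h|}G_{\tau_k}(h)\,\mathrm dh .$$

Assumption 2.2 gives $\int\rho^{1/2}|\varphi(x+h)-\varphi(x)|^2\mathrm dx\le C|h|^{2\theta}e^{2K|h|}$ for all $h$. Hence

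$$\int\rho^{1/2}\Omega_k\,\mathrm dx\le C\tau_k^\theta,\qquad\Omega_k(x)\le Ce^{2K|x|}.\tag{2.3}$$

By (2.1), for $\tau\in\mathcal T_k$ and $q\in[2,3]$,

$$\mathbb E|F(\tau,x)|^q\le C\tau_k^{-q/2}e^{(q-2)K|x|}\Omega_k(x).\tag{2.4}$$

The case $q=0$ of (2.1) bounds the density of $\xi_{T-\tau}$ by $C(T-\tau)^{-1/2}\rho$. By Assumption 2.3, the law of $X$ weighted by $(e^{-rT}\sigma w/p)^2$ is therefore at most $C\Pi$, where

$$\Pi(\mathrm d\tau,\mathrm dx)=\tau^\gamma(T-\tau)^{-1/2}\rho(x)\,\mathrm d\tau\,\mathrm dx .$$

For measurable $\mathcal A\subset\mathcal T_k$, treating $k=0$ and $k\ge1$ separately, we have

$$\int_{\mathcal A}(T-\tau)^{-1/2}\mathrm d\tau\le C\tau_k\,(|\mathcal A|/\tau_k)^{1/2}.\tag{2.5}$$

Consequently

$$\int\mathbb E|F|^q\,\mathrm d\Pi\le C\sum_k\tau_k^{1+\gamma+\theta-q/2}\le C\qquad\text{for }q\in\{2,2+\theta\}.\tag{2.6}$$

In particular $\mathbb E[f^2]\le C$. The proposition follows from Jensen's inequality and $\mathbb E|\hat E_n-E_f(X)|\le(\mathbb E[f^2]/n)^{1/2}$. □

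### 2.3 Proof of the variance estimate in Proposition 2.5

We use two standard facts, proved in Appendices A.2 and A.3.

**Lemma 2.8.** *There is a bounded open convex set $\mathcal D\subset\mathbb C$ containing $[1/2,1]$ with the following property. If $|\psi(x)|\le e^{K|x|}$ on $\mathbb R$, then $\tau\mapsto P_\tau\psi(x)$ and $\tau\mapsto\partial_xP_\tau\psi(x)$ extend holomorphically to each $\tau_k\mathcal D$, where*

$$|P_\tau\psi(x)|+\tau_k^{1/2}|\partial_xP_\tau\psi(x)|\le Ce^{K|x|}.$$

**Lemma 2.9.** *Let $g$ be holomorphic on $\mathcal D$, with $|g|\le1$ and $\max_{[1/2,1]}|g|=e^{-N}$, where $N\in[1,\infty]$. Then:*

1. *$|g^{(i)}|\le i!\,C^ie^{-cN}$ on $[1/2,1]$, for all $i\ge0$;*
2. *$|\{t\in[1/2,1]:|g(t)|\le e^{-\lambda}\}|\le Ce^{-c\lambda/N}$, for all $\lambda\ge0$.*

Let $B_k(x)=C\tau_k^{-1/2}e^{K|x|}$, with $C$ so large that $B_k\ge1$ and $|\partial_xu(\cdot,x)|\le B_k(x)/e$ on $\tau_k\mathcal D$. We measure the smallness of the delta over a whole block of dates by

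$$N_k(x)=\log\frac{B_k(x)}{\max_{\tau\in\mathcal T_k}|\partial_xu(\tau,x)|}\in[1,\infty].$$

The inner noise carried by the scenarios with $N_k\geq N$ is measured by

$$A(N)=\sum_{k\ge0}\tau_k^\gamma\int\rho(x)\,\Omega_k(x)\,\mathbf 1_{N_k(x)\ge N}\,\mathrm dx .$$

The next estimate takes the place of the small ball condition. It is proved in Section 2.5.

**Proposition 2.10** (Noise estimate)**.** *For $N\ge1$, $A(N)\le CN^{-2\alpha}$. If $\alpha=1$, then $\sum_{j\ge0}2^jA(2^j)^{1/2}<\infty$.*

Fix $(\tau,x)$ and $l\geq1$, and let $n=2^{l-1}$. Let $D$ be the difference (2.2) formed from samples of $F(\tau,x)$, and let $e_1,e_2$ be the errors of the two half means around $\partial_xu(\tau,x)$. If $D\ne0$, one of the half means has a non-positive product with $\partial_xu$, and its error satisfies $|e_i|\ge|D|\vee|\partial_xu|$. Thus, for $z>0$,

$$D^2\le\sum_{i=1,2}\Big(e_i^2\,\mathbf 1_{|\partial_xu|\le z}+z^{-\theta}|e_i|^{2+\theta}\Big).$$

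Take $z=n^{-1/4}$ and apply the Marcinkiewicz–Zygmund inequality $\mathbb E|e_i|^q\le Cn^{-q/2}\mathbb E|F|^q$. Since (2.2) is positively homogeneous, (2.6) yields

$$2^l\,\mathbb E[D_l^2]\le C\int\mathbb E[F^2]\,\mathbf 1_{|\partial_xu|\le n^{-1/4}}\,\mathrm d\Pi+C2^{-\theta l/4}.$$

For fixed $k$ and $x$, apply Lemma 2.9(2) to $t\mapsto\partial_xu(\tau_kt,x)/B_k(x)$. Together with (2.4) and (2.5), this bounds the integral by

$$C\sum_k\tau_k^\gamma\int\rho\,\Omega_k\,e^{-cl/N_k}\,\mathrm dx\le C\sum_{j\ge0}A(2^j)\,e^{-cl2^{-j}}.$$

We may therefore take, for all $l\ge0$,

$$a_l=C\sum_{j\ge0}A(2^j)^{1/2}e^{-cl2^{-j}}+C2^{-\theta l/8}.$$

The first part of Proposition 2.10 gives $a_l\le C(1+l)^{-\alpha}$. Since $\sum_le^{-cl2^{-j}}\le C2^j$, the second part gives $\sum_la_l<\infty$ when $\alpha=1$. □

### 2.4 A small delta forces a nearly constant payoff

For an interval $J$ and $\delta>0$, define

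$$\operatorname{osc}(J)=\inf_{a\in\mathbb R}\|\varphi-a\|_{3J},\qquad\mu(J,\delta)=\frac1\delta\int_0^\delta\|\varphi(\cdot+h)-\varphi\|_{9J}^2\,\mathrm dh .$$

Put $R_N=(\log N)^{2/3}$. Then $e^{CR_N}=N^{o(1)}$, while $\rho(R_N)$ decays faster than any power of $N$.

**Lemma 2.11.** *There exist $\eta\in(0,1]$, $R_0$ and $N_0$ such that the following holds. Let $N\ge N_0$ and $\tau_k\ge N^{-4/\theta}$. Let $J$ be an interval whose length $s$ satisfies*

$$\tfrac12\eta\sqrt{N\tau_k}<s\le\eta\sqrt{N\tau_k},\tag{2.7}$$

*and suppose that the set $E=\{x\in J:|x|\le R_N,\ N_k(x)\ge N\}$ has measure at least $e^{-\sqrt N}$. Then*

$$s\le d_J+R_0\qquad\text{and}\qquad\operatorname{osc}(J)^2\le Ce^{Cd_J}\mu(J,s/N)+e^{-cN}.\tag{2.8}$$

In other words, the oscillation of the payoff at scale $s$ is controlled by its increments at the much smaller scale $s/N$.

*Proof.* Throughout, $N$ is large. Let $\beta(x)=\int_0^x2b/\sigma^2$, $\beta_0=\|\beta'\|_\infty$ and $m=2\sigma^{-2}e^\beta$. The pricing equation reads

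$$\partial_x(e^\beta\partial_xu)=m\,\partial_\tau u.\tag{2.9}$$

▷ *Step 1: small lateral data.* Cover $[-R_N,R_N]$ by at most $3R_Ne^{N/2}$ intervals of length $e^{-N/2}$. One of them meets $E$ in measure greater than $e^{-2N/3}$. So there are $x_1,x_2\in E$ with

$$e^{-2N/3}\le x_2-x_1\le e^{-N/2}.$$

At both points, $|\partial_xu|\le N^Ce^{-N}$ for all $\tau\in\mathcal T_k$. By (2.9) and the mean value theorem, for each such $\tau$ there is $y\in[x_1,x_2]$ with $|\partial_\tau u(\tau,y)|\le N^Ce^{-N/3}$. Lemma 2.8 and Cauchy's estimate give $|\partial_x\partial_\tau u|\le N^C$ on $\mathcal T_k\times[x_1,x_2]$. Hence $|\partial_\tau u(\tau,x_1)|\le N^Ce^{-N/3}$ on $\mathcal T_k$.

Set $u_*=u(\tau_k,x_1)$ and $v=u-u_*$. The functions $v(\cdot,x_1)$ and $\partial_xv(\cdot,x_1)$ are bounded by $e^{-N/4}$ on $\mathcal T_k$, and by $N^C$ on $\tau_k\mathcal D$. Lemma 2.9(1) gives

$$|\partial_\tau^iv(\tau,x_1)|+|\partial_\tau^i\partial_xv(\tau,x_1)|\le i!\,(C/\tau_k)^ie^{-c_1N},\qquad\tau\in\mathcal T_k,\ i\ge0,\tag{2.10}$$

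with constants that do not depend on $\eta$.

▷ *Step 2: propagation in space.* Integrating (2.9) twice gives $v=v_0+\mathcal K\partial_\tau v$, where

$$v_0(\tau,x)=v(\tau,x_1)+\partial_xv(\tau,x_1)\int_{x_1}^xe^{\beta(x_1)-\beta(y)}\mathrm dy,$$

$$\mathcal Kg(x)=\int_{x_1}^x\!\int_{x_1}^y\frac{2e^{\beta(z)-\beta(y)}}{\sigma(z)^2}\,g(z)\,\mathrm dz\,\mathrm dy .$$

If $|g(z)|\le e^{\beta_0|z-x_1|}$ between $x_1$ and $x$, induction shows that

$$|\mathcal K^ig(x)|\le C^ie^{\beta_0|x-x_1|}\frac{|x-x_1|^{2i}}{(2i)!}.$$

By Cauchy's estimate, $\mathcal K^i\partial_\tau^iv\to0$ as $i\to\infty$. Iterating the identity therefore gives $v=\sum_i\mathcal K^i\partial^i_\tau v_0$. From (2.10) and $i!/(2i)!\le1/i!$ we obtain

$$|v(\tau,x)|\le(1+|x-x_1|)\exp\Big(\beta_0|x-x_1|+C_1\frac{|x-x_1|^2}{\tau_k}-c_1N\Big).$$

Fix $\eta\le1$ with $25C_1\eta^2\le c_1/2$. On $9J$ we have $|x-x_1|\le5s\le5\eta\sqrt{N\tau_k}$, so

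$$|v|\le e^{-c_1N/3}\quad\text{on }\mathcal T_k\times9J.\tag{2.11}$$

▷ *Step 3: the bound on $s$.* Choose $R_0$ so that $\varphi$ is not a.e. constant on $J_0=[-R_0,R_0]$. We claim that

$$\inf_{k\ge0}\ \max_{\tau\in\mathcal T_k}\ \max_{x,y\in J_0}|u(\tau,x)-u(\tau,y)|>0 .$$

For large $k$ this follows from the convergence $u(\tau,\cdot)\to\varphi$ in $L^2(J_0)$, a consequence of (2.1) and (2.3). If the maximum vanished for one of the remaining $k$, analyticity in time would make $u(\tau,\cdot)$ constant on $J_0$ for every $\tau\in(0,T]$. This contradicts the same convergence.

By the claim and (2.11), $9J$ does not contain $J_0$. Hence $s\le d_J+R_0$. Since $d_J\le R_N$, we also have $9J\subset[-CR_N,CR_N]$.

▷ *Step 4: return to maturity.* Take $0\le\chi\le1$ equal to $1$ on $7J$ and to $0$ outside $9J$, with $|\chi'|\le1/s$. Put $\psi=\chi(\varphi-u_*)$. For $x\in3J$ and $\tau\in\mathcal T_k$, the Gaussian bound (2.1) gives

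$$|P_\tau\psi(x)-v(\tau,x)|\le N^Ce^{-cs^2/\tau_k}.$$

By (2.7) and (2.11), $|P_\tau\psi(x)|\le e^{-cN}$. Also $|P_\tau\psi(x)|\le N^C$ on $\tau_k\mathcal D$. Lemma 2.9(1) then gives $\tau_k^i|\partial_\tau^iP_\tau\psi(x)|/i!\le C^ie^{-cN}$. If $i_*=\lfloor c_2N\rfloor$ with $c_2>0$ small enough, it follows that

$$Q\psi:=\sum_{i=0}^{i_*}\frac{(-\tau_k)^i}{i!}\,\partial_\tau^iP_\tau\psi\Big|_{\tau=\tau_k}\qquad\text{satisfies}\qquad|Q\psi|\le e^{-cN}\text{ on }3J.\tag{2.12}$$

The semigroup is self-adjoint on $L^2(m\,\mathrm dx)$, with Dirichlet form $\int e^\beta|\psi'|^2\mathrm dx$. The operator $Q$ is the function $y\mapsto e^{-y}\sum_{i\le i_*}y^i/i!$ of the non-negative operator $-\tau_k\mathcal L$. Markov's inequality for a Poisson variable of mean $y$ gives

$$0\le1-e^{-y}\sum_{i\le i_*}\frac{y^i}{i!}\le1\wedge\frac y{i_*+1}\le\Big(\frac y{i_*+1}\Big)^{1/2}.$$

Let $\delta=s/N$, so that $\tau_k/(i_*+1)\le C\delta^2$. By the spectral theorem, for every compactly supported Lipschitz $\psi_1$,

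$$\|\psi-Q\psi\|_{L^2(m)}\le\|\psi-\psi_1\|_{L^2(m)}+C\delta\|\psi_1'\|_{L^2(m)}.\tag{2.13}$$

Fix a smooth probability density $\zeta$ supported in $(0,1)$, and let $\varphi_\delta(x)=\int\varphi(x+\delta h)\zeta(h)\,\mathrm dh$. Since $\int\zeta'=0$, the Cauchy–Schwarz inequality gives

$$\|\varphi-\varphi_\delta\|_{9J}+\delta\|\varphi_\delta'\|_{9J}\le C\mu(J,\delta)^{1/2}.$$

Write $O=\|\varphi-u_*\|_{3J}$. Poincaré's inequality yields

$$\|\varphi_\delta-u_*\|_{9J}\le C\|\varphi_\delta-u_*\|_{3J}+Cs\|\varphi_\delta'\|_{9J}\le CO+CN\mu(J,\delta)^{1/2}.$$

Apply (2.13) with $\psi_1=\chi(\varphi_\delta-u_*)$. We have $\delta|\chi'|\le1/N$, and $m$ varies by a factor at most $Ce^{Cs}$ on $9J$. With (2.12), this gives

$$O\le e^{-cN}+Ce^{Cs}\big(\mu(J,\delta)^{1/2}+O/N\big).$$

Since $e^{Cs}=N^{o(1)}$, the last term is absorbed by the left-hand side. As $s\le d_J+R_0$, (2.8) follows. □

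### 2.5 Proof of the noise estimate in Proposition 2.10

By (2.3), $A(N)\le C$, so we may assume that $N$ is large.

▷ *Reduction to dyadic intervals.* By (2.3), the blocks with $\tau_k<N^{-4/\theta}$ contribute at most $CN^{-4}$ to $A(N)$. The points $|x|>R_N$ contribute at most $C\rho(R_N)^{1/2}\le CN^{-4}$.

For each remaining $k$, let $s$ be the power of $2$ satisfying (2.7), and partition $\mathbb R$ into dyadic intervals $J$ of length $s$. Each $s$ arises from at most two values of $k$, and $\tau_k\le Cs^2/N$. There are at most $N^C$ pairs $(k,J)$ for which $J$ meets $[-R_N,R_N]$. Those for which the set $E$ of Lemma 2.11 has measure below $e^{-\sqrt N}$ contribute at most $N^Ce^{-\sqrt N}$ in total.

For the other pairs, Lemma 2.11 applies. Splitting the integral that defines $\Omega_k$ at $|h|=s$ gives

$$\int_J\Omega_k\,\mathrm dx\le C\operatorname{osc}(J)^2+e^{-cN}.$$

Let $\mathcal J$ be the family of dyadic intervals with $|J|\le d_J+R_0$. With the constant $C$ of (2.8), let $\mathcal J_N$ consist of those $J\in\mathcal J$ for which $|J|\le N$ and

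$$\operatorname{osc}(J)^2\le2Ce^{Cd_J}\mu(J,|J|/N).\tag{2.14}$$

An interval to which the lemma applies either belongs to $\mathcal J_N$ or satisfies $\operatorname{osc}(J)^2\le2e^{-cN}$. Therefore

$$A(N)\le CN^{-4}+CN^{-\gamma}\sum_{J\in\mathcal J_N}\rho(d_J)\,|J|^{2\gamma}\operatorname{osc}(J)^2.\tag{2.15}$$

▷ *The power bound.* If $J\in\mathcal J$ has length $s$ and $x\in11J$, then $s+|x|\le C(1+d_J)$. Hence $\rho(d_J)e^{Cd_J}\le Ce^{-cs^2-cx^2}$. The intervals $9J$ of a given length have bounded overlap, so (2.14) and Assumption 2.2 give

$$\sum_{J\in\mathcal J_N,\,|J|=s}\rho(d_J)\operatorname{osc}(J)^2\le Ce^{-cs^2}(s/N)^{2\theta}.$$

Multiply by $s^{2\gamma}$ and sum over dyadic $s$. Since $2\alpha\le4$, (2.15) yields $A(N)\le CN^{-2\alpha}$.

▷ *The critical case.* Suppose $\alpha=1$, that is, $1-\gamma/2=\theta$. Set

$$\kappa_J=\sup_{0<\delta\le1\wedge|J|}\delta^{-\theta}\mu(J,\delta)^{1/2}.$$

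If $J\in\mathcal J_N$, then $N^\theta\operatorname{osc}(J)\le Ce^{Cd_J}\kappa_J|J|^\theta$. The right-hand side does not depend on $N$, and the left-hand side is geometric along $N=2^j$. Hence

$$\sum_{j:\,J\in\mathcal J_{2^j}}2^{j\theta}\operatorname{osc}(J)\le Ce^{Cd_J}\kappa_J|J|^\theta .$$

Take square roots term by term in (2.15) and exchange the sums. This gives

$$\sum_j2^jA(2^j)^{1/2}\le C+C\sum_{J\in\mathcal J}e^{-cd_J^2}\,|J|^{2-\theta}\kappa_J.\tag{2.16}$$

For each dyadic $s$, we have $\sum_{J\in\mathcal J,|J|=s}e^{-cd_J^2}\le Cs^{-1}e^{-c's^2}$ with $c'>0$.

If $\theta<1$, Assumption 2.2 gives $\kappa_J\le Ce^{Cd_J}$. The intervals of length $s$ then contribute at most $Cs^{1-\theta}e^{-cs^2}$ to (2.16).

If $\theta=1$, then $\varphi\in H^1_{\rm loc}$ with $\int_{-R}^R|\varphi'|^2\le Ke^{KR}$, and $\kappa_J\le\|\varphi'\|_{11J}$. By Cauchy–Schwarz and bounded overlap, the intervals of length $s$ contribute at most $Cs^{1/2}e^{-cs^2}$.

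In both cases the sum over dyadic $s$ converges. □

## 3 Application to initial margin computations

### 3.1 Payoffs with canonical complexity

**Corollary 3.1.** *Suppose that Assumptions 2.1 and 2.2 hold, and let $a\in[0,1)$. The complexity is $\mathcal O(\epsilon^{-2})$, uniformly in $\Delta\in[0,T/2]$, in each of the following cases.*

| Weight $w$ | Density $p$ | $\gamma$ | Condition |
|---|---|---|---|
| truncated, (1.3) | $p=w$ | $0$ | $\theta=1$ |
| truncated, (1.3) | $p\propto\tau^{-a}$ | $a$ | $\theta\ge1-a/2$ |
| $\sqrt{\tau\wedge\Delta}$ | $p=1/T$ | $1$ | $\theta\ge1/2$ |
| $\sqrt{\tau\wedge\Delta}$ | $p\propto\tau^{-a}$ | $1+a$ | $\theta\ge(1-a)/2$ |

*Proof.* In each row, Assumption 2.3 holds with the stated $\gamma$ and with $\Lambda$ independent of $\Delta$. The last column says that $\alpha\ge1$. □

The first row extends the complexity statement of [BDGZ20, Theorem 3.4] from the butterfly to every Lipschitz payoff, including all the portfolios tested in that paper. The third row covers digital options in the untruncated formula (1.1). By the fourth, any positive smoothness suffices for (1.1), if the dates are concentrated enough near maturity.

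### 3.2 Optimality in the Black-Scholes model

**Theorem 3.2.** *Consider the BS model with $H^x_\tau=W_\tau/(\sigma\tau)$. Let $\theta\in(0,1]$ and $\gamma\in[0,2]$. Suppose that $p\ge1/\Lambda$ and $\Lambda^{-1}\tau^\gamma p\le w^2\le\Lambda\tau^\gamma p$ on $(0,T]$. There is a compactly supported $\theta$-Hölder payoff $\varphi$ such that, for $l\ge1$ and $n_l$ large,*

$$n_lV_l\ge(\log n_l)^{-2\alpha}(\log\log n_l)^{-C}.\tag{3.1}$$

*If $\alpha<1$ and $\epsilon$ is small, every choice of $n_0$, $L$ and $(M_l)$ with mean-squared error at most $\epsilon^2$ costs at least*

$$\epsilon^{-2}|\log\epsilon|^{2(1-\alpha)}\,(\log|\log\epsilon|)^{-C}.\tag{3.2}$$

Thus the thresholds in Corollary 3.1 are sharp: the first two at $\Delta=0$, and the last two at any fixed $\Delta>0$.

*Proof.* ▷ *The payoff.* For $j\ge1$, place consecutive intervals $J_j=[y_j,y_j+s_j]$ of length $s_j=j^{-2}$ in $[0,2]$. Set

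$$\omega_j=2\pi2^j/s_j,\qquad\varphi(x)=\omega_j^{-\theta}\sin\big(\omega_j(x-y_j)\big)\quad\text{on }J_j,$$

and $\varphi=0$ elsewhere. Each piece vanishes at its endpoints and has $\theta$-Hölder constant at most $2$. So $\varphi$ is $\theta$-Hölder.

▷ *Scenarios with noise and almost no signal.* Let $\mathcal B_j$ be the set of $(\tau,x)$ with $s_j^22^{-j}\le\tau\le2s_j^22^{-j}$ and $x$ in the middle third of $J_j$. Write $\xi^x_\tau=x+b\tau+\sigma\sqrt\tau\,Y$ with $Y$ standard normal. For large $j$ and $(\tau,x)\in\mathcal B_j$, this point lies in $J_j$ unless $|Y|\ge c2^{j/2}$. Hence

$$\tilde F:=\sigma\sqrt\tau\,\omega_j^\theta F=\big(\sin(\phi_1+\lambda Y)-\sin\phi_2\big)Y+\mathcal R,\qquad\lambda=\sigma\omega_j\sqrt\tau\asymp2^{j/2},$$

with deterministic phases $\phi_1,\phi_2$ and $|\mathcal R|\le2\omega_j^\theta|Y|\mathbf 1_{|Y|\ge c2^{j/2}}$.

The main term has mean $\lambda e^{-\lambda^2/2}\cos\phi_1$ and second moment $\frac12+\sin^2\phi_2+o(1)$, uniformly in the phases. For some $c_3>0$ and all large $j$, we therefore have

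$$|\mathbb E\tilde F|\le e^{-c_32^j},\qquad\tfrac14\le\mathbf{Var}(\tilde F)\le2,\qquad\mathbb E|\tilde F|^3\le C .$$

Given a large $n$, let $j$ be the least integer with $e^{-c_32^j}\le1/n$. Then $2^j\asymp\log n$. By the Berry–Esseen theorem, the mean of $n$ copies of $\tilde F$ exceeds $n^{-1/2}$ with probability at least $c$. It is also below $-n^{-1/2}$ with probability at least $c$.

Let $D^{(n)}$ be the difference (2.2) with halves of size $n$. Given $X=(\tau,x)\in\mathcal B_j$, with probability at least $c$ we have

$$|D^{(n)}|\ge c\,\frac{w(\tau)}{p(\tau)}\,\frac{\omega_j^{-\theta}}{\sqrt{n\tau}} .$$

The density of $\xi_{T-\tau}$ is bounded below on $[0,2]$ for $\tau\le T/2$. Integrating over $\mathcal B_j$ gives

$$n\,\mathbb E\big[(D^{(n)})^2\big]\ge c\,s_j^{1+2\gamma+2\theta}2^{-2\alpha j},\qquad\mathbb E|D^{(n)}|\ge n^{-1/2}(\log n)^{-C}.\tag{3.3}$$

The two half means are conditionally independent and identically distributed, so $\mathbb P(D^{(n)}\ne0)\le1/2$. By Cauchy–Schwarz, $\mathbf{Var}(D^{(n)})\ge\frac12\mathbb E[(D^{(n)})^2]$. This proves (3.1).

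▷ *The cost.* For each $\tau$, the function $\partial_xu(\tau,\cdot)$ is continuous, tends to $0$ at infinity and is not identically zero. So $V_0\to\mathbf{Var}(|E_f(X)|)>0$ as $n_0\to\infty$. If $n_0\ge|\log\epsilon|^2$, level $0$ alone costs at least $c\epsilon^{-2}|\log\epsilon|^2$, and (3.2) holds. Assume now that $n_0<|\log\epsilon|^2$.

The bias $\mathbb E|\hat E_n|-I$ is non-negative, and it decreases by exactly $\mathbb E|D^{(n)}|$ when $n$ is doubled. By (3.3) it is at least $c/n$ for every $n$. Hence $n_L\ge c/\epsilon$, and at least $c|\log\epsilon|$ levels satisfy $\epsilon^{-1/2}\le n_l\le\epsilon^{-1}$. By Cauchy–Schwarz,

$$\epsilon^2\sum_lM_ln_l\ \ge\ \sum_l\frac{V_l}{M_l}\,\sum_lM_ln_l\ \ge\ \Big(\sum_l\sqrt{n_lV_l}\Big)^2 .$$

Inserting (3.1) on those levels gives (3.2). □

## 4 Conclusion

For IM computations up to maturity, the antithetic estimator needs no assumption on the law of the delta. It has complexity $\mathcal O(\epsilon^{-2})$ for all payoffs of smoothness $\theta$ when $\theta+\gamma/2\ge1$. Below this threshold it loses at most $|\log\epsilon|^{2-2\theta-\gamma}$, and in the BS model this loss is attained up to a power of $\log|\log\epsilon|$.

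The lower bound concerns this estimator, not all algorithms. The cost counts exact samples of $f$, so outside the BS model it does not include time discretization. The proof of Lemma 2.11 uses a single asset and time-independent coefficients, and we leave other models open.

## A Technical proofs

### A.1 Existence of the weights in Assumption 2.1

In the BS model, (2.1) follows from $|y|^qe^{-y^2/2}\le Ce^{-y^2/4}$. In general, take

$$H^x_\tau=\frac2\tau\int_0^{\tau/2}\sigma(\xi_t^x)^{-1}\partial_x\xi_t^x\,\mathrm dW_t .$$

This weight is centered, and $\mathbb E|H^x_\tau|^{2q}\le C\tau^{-q}$. The Bismut–Elworthy–Li formula [EL94], applied to $P_{\tau/2}\varphi$, gives $\mathbb E[\varphi(\xi^x_\tau)H_\tau^x]=\partial_xu(\tau,x)$.

For $\tau\le T$, the transition density satisfies $\Gamma_\tau(x,y)\le C\tau^{-1/2}e^{-c(y-x)^2/\tau}$ [Fri64, Chapter 1]. By Cauchy–Schwarz and a Gaussian convolution,

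$$\mathbb E\big[|H^x_\tau|^q\,\Gamma_{\tau/2}(\xi^x_{\tau/2},x+h)\big]\le C\tau^{-q/2}\tau^{-1/2}e^{-ch^2/\tau}.$$

Integrating against $\psi(h)$ and using the Markov property proves (2.1). □

### A.2 Proof of Lemma 2.8

A uniformly elliptic second-order operator on $\mathbb R$ with bounded, uniformly continuous coefficients is sectorial in $L^\infty(\mathbb R)$, with domain $W^{2,\infty}(\mathbb R)$ [Lun95, Section 3.1.2]. This applies to $g\mapsto\mathcal L(g\cosh(K\cdot))/\cosh(K\cdot)$, whose semigroup is the corresponding conjugate of $P_\tau$.

On a bounded part of a sector around the positive axis, this semigroup is holomorphic and bounded on $L^\infty$. Its norm from $L^\infty$ to $W^{2,\infty}$ is at most $C/|\tau|$. The inequality $\|g'\|_\infty^2\le C\|g\|_\infty\|g\|_{W^{2,\infty}}$ gives the gradient bound. It remains to take for $\mathcal D$ a thin convex neighbourhood of $[1/2,1]$ with closure inside the sector. □

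### A.3 Proof of Lemma 2.9

The case $N=\infty$ is trivial. Otherwise, the two-constants theorem in $\mathcal D\setminus[1/2,1]$ gives $|g|\le e^{-cN}$ on a fixed neighbourhood of $[1/2,1]$. Cauchy's estimates then prove (1).

For (2), map $\mathcal D$ conformally onto the unit disc. The map is bi-Lipschitz near $[1/2,1]$, and sends this segment into a disc $\{|z|\le r_1\}$ with $r_1<1$. Fix $r_2\in(r_1,1)$. Since $|g|=e^{-N}$ at some point of $\{|z|\le r_1\}$, Jensen's formula shows that $g$ has $d\le CN$ zeros $z_i$ in $\{|z|\le r_2\}$.

Divide $g$ by the Blaschke product of these zeros, and apply Harnack's inequality to minus the logarithm of the modulus of the quotient. This gives

$$|g(z)|\ge e^{-CN}\prod_{i\le d}|z-z_i|,\qquad|z|\le r_1 .$$

For $\lambda\le2CN$ there is nothing to prove. For larger $\lambda$, Cartan's lemma [Lev96, Lecture 11] covers the set where the product is at most $e^{-\lambda/2}$ by discs of total radius at most $Ce^{-\lambda/(2d)}$. This set is empty if $d=0$. Estimate (2) follows. □
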